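# A SHORT PROOF FOR COMPUTING k CENTERS OVER STREAMING DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ahn, Kim, Kim and Son proved that, under any metric, a $(2+\varepsilon)$-approximate $k$-center of a stream of $d$-dimensional points can be maintained in a single pass with $O((k+3)!\,2^k d/\varepsilon)$ space and $O((k+3)!\,d/\varepsilon)$ update time. We give a short proof of this theorem that lowers both bounds to $O(k^2d/\varepsilon)$. One update rule serves every $k$ and every input, and its analysis consists of an invariant and two applications of the pigeonhole principle. We then show that the same algorithm can be run in $O(kd/\varepsilon)$ space.

*Keywords*: $k$-center; data streams; metric clustering; approximation.

## 1. Introduction

A clustering summarizes a large data set by a few representatives. In the *$k$-center problem*, the data is a set $P$ of $n$ points in a metric space, and the summary is a cover of $P$ by $k$ balls whose common radius is as small as possible. A solution must report both the centers and the radius. In the *discrete* version, the centers must belong to $P$.

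We work in the *single-pass streaming model*: the points are presented one at a time, and a point that is not stored is lost. The aim is to use memory that depends neither on $n$ nor on the ratio between the largest and smallest distances in $P$.

**Previous work in the static setting.** Gonzalez [6] and Hochbaum and Shmoys [9] gave 2-approximation algorithms, and any smaller factor is NP-hard to achieve in general metrics [10]. We use two ideas from these algorithms. A point that is far from all current centers should become a center, and $k+1$ mutually distant points certify a lower bound on the optimal radius.

**Previous work on data streams.** Charikar *et al.* [4] obtained factor 8 in $O(kd)$ space by keeping a set of centers that is both covering and separated. Guha [7] and McCutchen and Khuller [12] obtained factor $2+\varepsilon$ in $O((kd/\varepsilon)\log(1/\varepsilon))$ space. They run many guesses of the radius in parallel and restart a failed guess from its old centers. The logarithm arises because a guess must jump by a factor of about $1/\varepsilon$ to make the error of a restart negligible.

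Ahn, Kim, Kim and Son [1] removed the logarithm at the price of a factorial dependence on $k$. For $k=2$, they run two algorithms, one for well-separated optimal balls and one for the remaining inputs. For larger $k$, they again distinguish two cases. In the harder case, they separate the optimal balls by one of several concentric layers and recurse on both sides of it. Kim and Ahn [11] later obtained factor $1.8+\varepsilon$, but only for the Euclidean metric.

We know of no other proof of the theorem of Ahn *et al.* for general metrics. A course exercise of Assadi [2] asks whether $O(k/\varepsilon)$ stored points suffice for factor $2+\varepsilon$. We know of no published solution, and recent papers [5, 13] still quote the bound with the logarithm.

**Our results.** We prove the theorem of Ahn *et al.* with $O(k^2d/\varepsilon)$ space and worst-case update time (Theorem 1). This contains both their result for $k=2$ and their result for general $k$ [1, Theorems 1 and 2]. The whole proof is in Sec. 3 and invokes no outside result. It needs no case distinction on the optimal solution, no layers, no recursion on $k$, and no grid of guesses.

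The idea is never to restart a solution. When a point is not covered, we can either make it a center or enlarge the radius. A similar choice appears in the procedure MergeExpand of [1], which commits to one option. We always take the first option, and we keep the second as an additional solution if its radius is sufficiently far below the next stored radius. The new solution is an exact copy of the old one with a larger radius, so no error accumulates. It remains only to see that few solutions coexist.

Independently of this proof, we show that the solutions share most of their centers, which reduces the space to $O(kd/\varepsilon)$ (Theorem 2). Table 1 lists the bounds.

Table 1. Single-pass $k$-center algorithms for general metrics, with worst-case update times.

| Algorithm | Factor | Space | Update time |
|---|---|---|---|
| Charikar *et al.* [4] | $8$ | $O(kd)$ | $O(k^2d)$ |
| McCutchen and Khuller [12] | $2+\varepsilon$ | $O((kd/\varepsilon)\log(1/\varepsilon))$ | $O((k^2d/\varepsilon)\log(1/\varepsilon))$ |
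| Ahn *et al.* [1] | $2+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ | $O((k+3)!\,d/\varepsilon)$ |
| Theorem 1 | $2+\varepsilon$ | $O(k^2d/\varepsilon)$ | $O(k^2d/\varepsilon)$ |
| Theorem 2 | $2+\varepsilon$ | $O(kd/\varepsilon)$ | $O(k(k+d)/\varepsilon)$ |

Two further ingredients have precedents. Short ordered lists of parallel runs, indexed by starting time rather than by radius, are used for sliding windows by Braverman and Ostrovsky [3] and, for $k$-center, by Giliberti *et al.* [5]. Our counting argument is a form of the familiar principle behind compressed quadtrees and net-trees [8]: $k$ clusters can merge at only $O(k)$ scales.

## 2. Preliminaries

The stream is $p_1,p_2,\ldots,p_n$. At any moment, $P$ denotes the set of points seen so far, and $r^*$ denotes the optimal $k$-center radius of $P$, with centers allowed anywhere in the space. We write $|xy|$ for the distance between $x$ and $y$, and $B(x,r)$ for the closed ball of radius $r$ around $x$. As in [1], a point occupies $O(d)$ words and a distance is computed in $O(d)$ time. A solution with fewer than $k$ centers is completed by repeating a center.

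Fix $k\geqslant1$ and, as usual, $0<\varepsilon\leqslant1$. (For larger $\varepsilon$, run the algorithm with $\varepsilon=1$.) Put $\lambda=1+\varepsilon/5$ and $s=\lceil10/\varepsilon\rceil$. Since $\lambda\leqslant 6/5$ and $\lambda^s\geqslant1+s\varepsilon/5$, we have

$$2\lambda^2\leqslant2+\varepsilon,\qquad \lambda^{s}\geqslant3,\qquad\lambda^{s-1}\geqslant2. \tag{1}$$

**Overview.** In Sec. 3 we describe the algorithm and prove its invariant (Lemma 1). The approximation factor (Lemma 2) and the number of stored solutions (Lemma 3) each follow by the pigeonhole principle. Section 4 gives the further reduction in space, and Sec. 5 states two open questions.

## 3. The k-Center Problem: One Rule for All k

**Data structures.** A *candidate* is a pair $(S,r)$ consisting of a nonempty set $S\subseteq P$ of centers and a radius $r$. We keep a list of candidates $(S_1,r_1),\ldots,(S_m,r_m)$ in increasing order of radius, and we set $r_{m+1}=\infty$.

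**Initialization.** The list starts with the single candidate $(\{p_1\},0)$.

**Update.** Each candidate that fails to cover the new point takes it as a center. Before doing so, it spawns an enlarged copy of itself if there is room below the next radius. A candidate with too many centers is then deleted, together with all candidates before it.

**Algorithm** AddAndCopy
*Input.* A stream $p_1,\ldots,p_n$ and parameters $k$ and $\varepsilon$
*Output.* At most $k$ centers and a radius

```
1.  L ← the list containing only ({p_1}, 0)
2.  for each further point p of the stream
3.      for each (S, r) that was in L when p arrived, from left to right
4.          δ ← min{ |pc| : c ∈ S };  r' ← the next radius in L (∞ if none)
5.          if δ > r
6.             then if λ²δ < r' then insert (a copy of S, λδ) right after (S, r)
7.                  S ← S ∪ {p}        /* in either case; the copy is unchanged */
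8.      delete the last candidate with k+1 centers, if any, and all before it
9.  return the first candidate of L
```

**Lemma 1.** *Initially, and just before and after each execution of line 8, the list is nonempty and the following hold for $i=1,\ldots,m$.*

(a) *Every point of $P$ is within distance $r_i$ of a point of $S_i$.*

(b) *Distinct points of $S_i$ are at distance at least $r_{i+1}/\lambda^2$.*

(c) *We have $r_{i+1}>\lambda r_i$, and $r_i=\lambda|xy|$ for some $x,y\in P$.*

**Proof.** The initial list has these properties, with $x=y=p_1$. Now let $p$ arrive, and consider a candidate $(S,r)$, with $\delta$ and $r'$ as in line 4. Only its own step can change the radius that follows it, so we may check each candidate separately.

If $\delta\leqslant r$, then $p$ is covered and nothing changes.

If $\delta>r$ and $\lambda^2\delta\geqslant r'$, then $p$ becomes a center, and its distance to the other centers is at least $\delta\geqslant r'/\lambda^2$.

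If $\delta>r$ and $\lambda^2\delta<r'$, the candidate is replaced by $(S\cup\{p\},r)$ followed by $(S,\lambda\delta)$. Both satisfy (a). Property (c) holds because $\lambda\delta>\lambda r$, $r'>\lambda\cdot\lambda\delta$, and $\delta$ is a distance between points of $P$. The second candidate inherits (b), since it is followed by $r'$. In the first, the old centers are at least $r'/\lambda^2>\delta$ apart and $p$ is at least $\delta$ from each of them, whereas (b) requires only $\delta/\lambda$.

Finally, line 8 deletes a prefix of the list, so every survivor keeps its successor. The last candidate survives, because (b) with $r_{m+1}=\infty$ forces $|S_m|=1$. □

**Lemma 2.** *After every update, $r_1\leqslant(2+\varepsilon)r^*$.*

**Proof.** The first radius is initially $0$ and changes only when line 8 deletes a prefix. By (b), the last candidate of that prefix contains $k+1$ points of $P$ at pairwise distance at least $r_1/\lambda^2$, where $r_1$ is the new first radius. From then on, any $k$ balls covering $P$ have two of these points in one ball. Hence $r_1/\lambda^2\leqslant2r^*$, and (1) gives the claim. □

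**Lemma 3.** *After every update, $m\leqslant2sk$.*

**Proof.** Every $S_i$ has between $1$ and $k$ points, so it suffices to show that $|S_{i+2s}|<|S_i|$ whenever $i+2s\leqslant m$. By (c), there are $x,y\in P$ with $r_{i+s}=\lambda|xy|$. By (c) and (1),

$$|xy|>\lambda^{s-1}r_i\geqslant2r_i\qquad\text{and}\qquad r_{i+2s+1}/\lambda^2\geqslant\lambda^{s}|xy|\geqslant3|xy|.$$

By (a), we can partition $P$ into at most $|S_i|$ parts of diameter at most $2r_i$. The points $x$ and $y$ lie in different parts, and we merge these two. This leaves fewer than $|S_i|$ parts, each of diameter at most $|xy|+4r_i<3|xy|$. By (b), each part contains at most one point of $S_{i+2s}$. □

**Theorem 1.** *For every $k\geqslant1$, every $0<\varepsilon\leqslant1$ and every metric,* AddAndCopy *maintains the centers and the radius of a $(2+\varepsilon)$-approximate $k$-center in a single pass, with $O(k^2d/\varepsilon)$ space and worst-case update time.*

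**Proof.** The first candidate has at most $k$ centers. It covers $P$ by Lemma 1(a), and its radius is at most $(2+\varepsilon)r^*$ by Lemma 2. An update at most doubles the length of the list, so by Lemma 3 there are never more than $4sk=O(k/\varepsilon)$ candidates. Each has at most $k+1$ centers, and so it takes $O(kd)$ space and $O(kd)$ time per update. □

**Remarks.** For $k=2$, both bounds are $O(d/\varepsilon)$, which is Theorem 1 of [1]. Since $k^2\leqslant(k+3)!$, Theorem 2 of [1] follows as well. The centers are input points and the discrete optimum is at least $r^*$, so the guarantee also holds for the discrete problem.

## 4. Extension to Space Linear in k

This section is not needed for the theorem of Ahn *et al.* We keep the same algorithm and change only how the list is stored. Let $t=2s$, so that $\lambda^{t-1}\geqslant6$ by (1).

Every candidate covers a point in the update in which that point arrives. Afterwards, the candidate and its copies only gain centers or radius. Property (a) therefore holds in a stronger form:

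(a′) *Every $x\in P$ is within distance $r_i$ of a point of $S_i$ that arrived no later than $x$.*

**Lemma 4.** *Just before and after line 8, for $t<i\leqslant m-t$,*

$$|S_i\setminus S_{i-t}|\leqslant2\bigl(|S_i|-|S_{i+t}|\bigr).$$

**Proof.** Give weight 2 to each point of $S_i\cap S_{i-t}$ and weight 1 to each other point of $S_i$. The total weight is $2|S_i|-|S_i\setminus S_{i-t}|$. By (b) and (c), the points of $S_{i+t}$ are more than $\lambda^{t-1}r_i\geqslant6r_i$ apart, so the balls $B(x,3r_i)$ for $x\in S_{i+t}$ are disjoint. It suffices to show that each of them contains weight at least 2.

Given $x$, choose $y\in S_i$ with $|xy|\leqslant r_i$. If $y\in S_{i-t}$, we are done. Otherwise, (a′) gives a point $z\in S_{i-t}$ that arrived strictly before $y$, with $|yz|\leqslant r_{i-t}\leqslant r_i$. It also gives a point $y'\in S_i$ that arrived no later than $z$, with $|zy'|\leqslant r_i$. Thus $y$ and $y'$ are distinct points of $S_i$ in $B(x,3r_i)$. □

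**Data structures.** We store the coordinates of each point of $\bigcup_iS_i$ once, in a common pool. Put $S_i=\emptyset$ for $i\leqslant0$. For each $i=1,\ldots,m$, we store $r_i$ and the symmetric difference $D_i=S_i\mathbin{\triangle}S_{i-t}$, as a list of pointers into the pool. A left-to-right scan that remembers the last $t$ sets can decode or encode this representation. Such a scan needs $O(tk)$ working words. It takes $O(k)$ time per candidate, since a symmetric difference can be computed by marking pool entries.

**Update.** When $p$ arrives, we compute its distance to every pool point and add it to the pool. A first scan decodes the list, applies lines 4–7 to a copy of each candidate, and encodes the resulting list. It also records the position of the last candidate with $k+1$ centers, if there is one. A second scan decodes the new list and encodes the suffix that survives line 8. We then release the pool points that this suffix does not use.

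**Theorem 2.** *The guarantee of Theorem 1 can be achieved with $O(kd/\varepsilon)$ space and $O(k(k+d)/\varepsilon)$ worst-case update time.*

**Proof.** Every list that we encode satisfies Lemma 4 and has at most $4sk$ candidates, each with at most $k+1$ centers. Fix a residue class modulo $t$, and sum $|S_i\setminus S_{i-t}|$ over its indices in $\{1,\ldots,m\}$. The first and last indices contribute at most $k+1$ each. For the other indices, the bounds of Lemma 4 telescope to at most $2(k+1)$.

The sets of this class are thus obtained from $\emptyset$ by at most $4(k+1)$ insertions in total, and hence by at most as many removals. It follows that

$$\sum_i|D_i|\leqslant8t(k+1)=O(k/\varepsilon).$$

Every center occurs in some $D_i$, so the pool has $O(k/\varepsilon)$ points. The encodings and the scans use $O(k/\varepsilon)$ further words. In an update, the distances take $O(kd/\varepsilon)$ time and the two scans take $O(k^2/\varepsilon)$ time. □

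## 5. Conclusions

We proved the streaming $k$-center theorem of Ahn *et al.* with a single update rule, which copies a solution before changing it and never restarts one. The proof replaces the factorial dependence on $k$ by a quadratic one, and a compact representation of the list makes the space linear in $k$.

We leave two questions open. Can the update time in Theorem 2 be reduced to $O(kd/\varepsilon)$ when $k$ is much larger than $d$? Must an algorithm for general metrics that reports both centers and a radius store $\Omega(k/\varepsilon)$ points?
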